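# The Price of Averaging Concept Drift over a Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking regret bounds charge a comparator for every deviation from a drift model. Dereziński and Bhaskar proposed averaging these deviations over a sliding window of width $k$. What can be guaranteed when only the total averaged deviation $V$ is bounded? We answer this for convex 1-Lipschitz losses on the unit ball of $\mathbb R^d$, in the worst case over sequences of nonexpansive drift maps known to the learner. For every $k\ge2$, the minimax regret over $T$ rounds is, up to a factor $O(\sqrt{\log T})$,

$$\min\Big\{T,\ \sqrt{kdT}+(kdV)^{1/3}T^{2/3}+k^{1/8}(dV)^{1/4}T^{3/4}\Big\}.$$

For $k=1$, regret $O(\sqrt{T(1+V)})$ is known to be achievable in every dimension. Averaging just two deviations therefore changes the exponent of $T$ and introduces a dependence on dimension. For fixed $k\ge2$ and $d\ge6$, a time-invariant map already forces the new rate. The algorithm attaining the upper bound is not computationally efficient.

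## 1 Introduction

A learner that has a model of the concept drift only needs to pay for the errors of that model. Dynamic Mirror Descent [HW13] does this for nonexpansive models, extending [Zin03], and [ZLZ18] gives the optimal rate in terms of the summed errors. Dereziński and Bhaskar [DB] introduced a more forgiving measure, which averages the errors over a window before taking norms. Their main inequality uses this measure, but it also contains the unaveraged errors and a term that depends on the learner's predictions. We determine, up to $O(\sqrt{\log T})$, the best worst-case regret bound that uses the averaged measure alone. Our lower bound hides information in errors that cancel within each window, and lets a known drift model decode it. Our upper bound shows that this is essentially the best an adversary can do.

Other relaxations of path length include higher-order differences [BW20, WZZ26], sparse representations of seasonal comparators [ZCP23], and locally smoothed squared path length [JO24]. These measure the comparator itself, whereas here the errors pass through nonlinear dynamics. The closest connection is for $k=2$ and the model $\theta\mapsto-\theta$, where the averaged measure is half the second-difference variation of $(-1)^t\theta_t$.

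## 2 Background

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, let $\Pi$ be the projection onto it, and let $T\ge2$. In round $t$ the learner plays $\widehat\theta_t\in\Theta$ and then sees a convex loss $f_t$ with subgradients of norm at most one. Its regret against a comparator $\boldsymbol\theta\in\Theta^T$ is

$$R_T(\boldsymbol\theta)=\sum_{t=1}^T f_t(\widehat\theta_t)-\sum_{t=1}^T f_t(\theta_t)\le 2T.$$

A *drift model* $\Phi$ is a sequence of nonexpansive (1-Lipschitz) maps $\Phi_t:\Theta\to\Theta$, given to the learner in advance. *Step* $t$ leads from round $t$ to round $t+1$, and its *deviation* is $\xi_t=\theta_{t+1}-\Phi_t(\theta_t)$. The windowed variability of [DB] is

$$V_\Phi^{\langle k\rangle}(\boldsymbol\theta)=\sum_{t=k+1}^T\Big\|\frac1k\sum_{i=t-k}^{t-1}\xi_i\Big\|.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. For every drift model, the algorithm Ader [ZLZ18, Theorem 5] guarantees

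$$R_T(\boldsymbol\theta)\le C\sqrt{T\big(1+V_\Phi^{\langle1\rangle}(\boldsymbol\theta)\big)}\quad\text{for all }\boldsymbol\theta.\tag{1}$$

Wider windows give weaker control. Subtracting consecutive window sums yields

$$\sum_{t=k+1}^{T-1}\|\xi_t-\xi_{t-k}\|\le 2k\,V_\Phi^{\langle k\rangle}(\boldsymbol\theta).\tag{2}$$

Thus the deviations form a slowly changing pattern of period $k$, but that pattern need not be small.

Our lower bounds use losses $f_t(x)=-s_t\langle v_t,x\rangle$, where the $s_t$ are independent uniform signs and the $v_t$ are fixed vectors of norm at most one. Every learner, even a randomized one, has expected loss zero. It therefore suffices to choose a comparator, depending on the signs, with a large expected *gain* $\sum_t s_t\langle v_t,\theta_t\rangle$. Some realization of the signs then forces that much expected regret. We will use Khintchine's inequality $\mathbb E|\sum_t s_ta_t|\ge(\frac12\sum_t a_t^2)^{1/2}$ [Sza76].

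What replaces (1) when $k\ge2$?

## 3 Proposed Algorithms

The test case of [DB] is the family of linear drifts $\Phi_t(\theta)=\theta+v$ with $v$ unknown. These maps do not preserve $\Theta$, but $V_\Phi^{\langle k\rangle}$ is still defined. For them we use *Interleaved Ader*, which runs one copy of Ader, with the identity model, on each residue class of rounds modulo $k$.

For a general drift model we instead try to guess the pattern of deviations. Fix a budget $V>0$, an accuracy $\gamma\in(0,1]$, and the grid spacing $\delta=\gamma/\sqrt d$. Let $\mathcal B$ be the finite set of sequences $b_1,\dots,b_{T-1}\in\delta\mathbb Z^d$ satisfying

$$\|b_t\|_\infty\le3,\qquad\sum_{t>k}\|b_t-b_{t-k}\|_1\le6k\sqrt d\,V.$$

The *Many Track* algorithm keeps one track for each $b\in\mathcal B$, starting from $x_1^b=0$:

$$x_{t+1}^b=\Pi\Big(\Phi_t\big(\Pi(x_t^b-\eta g_t)\big)+b_t\Big),\qquad \eta^2=\frac1T+\gamma^2+\frac\gamma{\sqrt k}.\tag{3}$$

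It predicts with the exponentially weighted average of the tracks under the losses $\langle g_t,x_t^b\rangle$, where $g_t$ is a subgradient of $f_t$ at $\widehat\theta_t$. By convexity and the standard bound for exponential weights [CBL06, Theorem 2.2],

$$R_T(\boldsymbol\theta)\le\sqrt{2T\ln|\mathcal B|}+\min_{b\in\mathcal B}\sum_{t=1}^T\langle g_t,x_t^b-\theta_t\rangle.\tag{4}$$

Aggregating over candidate dynamics follows [HW13]. Sharing one gradient among the tracks follows [vEK16, ZLZ18].

## 4 Analysis

For linear drift, the window costs a factor of $\sqrt k$.

**Proposition 1** *Let $k\ge1$ and $V\ge0$. Against comparators with $V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le V$ for some linear drift $\Phi$, the minimax regret is within constant factors of $\min\{T,\sqrt{kT(1+V)}\}$. The lower bound holds already for $v=0$.*

*Proof.* For the upper bound assume $T>k$. We have $\sum_{t>k}\|\theta_t-\theta_{t-k}-kv\|\le kV$, and the telescoping sum $\sum_{t>k}(\theta_t-\theta_{t-k})$ has norm at most $2k$. Hence $(T-k)k\|v\|\le2k+kV$, and

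$$\sum_{t>k}\|\theta_t-\theta_{t-k}\|\le2k(1+V).$$

The left side is the total path length of the $k$ residue classes. Now (1) and Cauchy–Schwarz give the bound for Interleaved Ader.

For the lower bound, let $B=1+\lfloor V/2\rfloor$ and $m=\lceil T/(kB)\rceil$. Cut time into at most $B$ stretches of $km$ rounds, and take every $v_t=e_1$. On each residue class within a stretch, let the comparator be the better of $\pm e_1$. Each new stretch adds at most $2$ to the variability. Each class has at most $m$ rounds, so the expected gain is at least $T/\sqrt{2m}$. ∎

We turn to general models. If the deviations are rounded to accuracy $\gamma$, the errors can add up to $k\gamma$ in one period. Unbiased random rounding should reduce this to $\sqrt k\,\gamma$. (Unbiased, rarely switching approximations of a comparator are used in [WYY+26].) The difficulty is that $b$ can only change rarely if we reuse the same randomness in every period, which correlates the errors with the track. We handle this by a bound that is uniform over the state in which a period begins.

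**Lemma 1** *Suppose $k\le T$ and $V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le V$. For any $g_1,\dots,g_T$ of norm at most one, some $b\in\mathcal B$ satisfies $\sum_t\langle g_t,x_t^b-\theta_t\rangle\le CT\eta$.*

*Proof.* Draw independent uniform $\omega_0,\dots,\omega_{k-1}\in[0,1)^d$. Rounding coordinatewise, set

$$b_t=\delta\lfloor\xi_t/\delta+\omega_{t\bmod k}\rfloor,\qquad\nu_t=b_t-\xi_t.$$

The coordinates of $\nu_t$ are independent and centered, and each ranges over an interval of length $\delta$. So $\|\nu_t\|\le\gamma$, and $\|b_t\|_\infty\le3$ because $\|\xi_t\|\le2$. Steps $t$ and $t-k$ use the same $\omega$, which gives $\mathbb E\|b_t-b_{t-k}\|_1=\|\xi_t-\xi_{t-k}\|_1$. By (2) and Markov's inequality, $b\in\mathcal B$ with probability at least $2/3$.

Let $x_t$ follow (3) with this $b$, and put $\Delta_t=\Phi_t(\Pi(x_t-\eta g_t))-\Phi_t(\theta_t)$. Nonexpansiveness gives

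$$\|x_{t+1}-\theta_{t+1}\|^2\le\|\Delta_t+\nu_t\|^2\le\|x_t-\eta g_t-\theta_t\|^2+2\langle\nu_t,\Delta_t\rangle+\gamma^2.$$

Sum over $t<T$ and use $\|x_T-\eta g_T-\theta_T\|^2\ge0$ to obtain

$$2\eta\sum_{t=1}^T\langle g_t,x_t-\theta_t\rangle\le1+T\eta^2+T\gamma^2+2\sum_{t<T}\langle\nu_t,\Delta_t\rangle.\tag{5}$$

Split the steps into at most $2T/k$ intervals of length at most $k$, and fix one interval $I$. For $x\in\Theta$, let $\Delta_t(x)$ be obtained by restarting (3) from $x$ at the beginning of $I$. Put $S_I(x)=\sum_{t\in I}\langle\nu_t,\Delta_t(x)\rangle$.

The vectors $\nu_t$, $t\in I$, are independent, and for fixed $x$ the vector $\Delta_t(x)$ depends only on the earlier ones. It has norm at most $2$ and is 1-Lipschitz in $x$. Consequently $\mathbb E S_I(0)^2\le k\delta^2$. Applying Hoeffding's lemma one step at a time also gives

$$\mathbb E\exp\big(\lambda(S_I(x)-S_I(x'))\big)\le\exp\big(\lambda^2k\delta^2\|x-x'\|^2/8\big)\qquad(\lambda\in\mathbb R).$$

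For $r\le1$, the ball $\Theta$ has an $r$-net of size at most $(3/r)^d$. Dudley's entropy bound for processes with sub-Gaussian increments [Ver18, Section 8.1] therefore yields

$$\mathbb E\sup_{x\in\Theta}|S_I(x)|\le\delta\sqrt k+C\delta\sqrt k\int_0^1\sqrt{d\ln(3/r)}\,dr\le C\gamma\sqrt k.$$

The supremum covers the actual starting state, however that state depends on $\omega$. By Markov's inequality, the last sum in (5) is at most $CT\gamma/\sqrt k$ with probability at least $2/3$. For some outcome this holds together with $b\in\mathcal B$, and then the right side of (5) is at most $CT\eta^2$. ∎

Define

$$F(V)=\sqrt{kdT}+(kdV)^{1/3}T^{2/3}+k^{1/8}(dV)^{1/4}T^{3/4}.$$

With $\beta=kdV/T$, the last two terms equal $T\beta^{1/3}$ and $T\beta^{1/4}k^{-1/8}$.

**Theorem 1** *For every nonexpansive drift model $\Phi$ and every $k\ge1$, there is a deterministic algorithm such that, for all losses and all comparators,*

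$$R_T(\boldsymbol\theta)\le C\sqrt{\ln T}\;F\big(V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\big).$$

*Proof.* We may assume $kd\le T$, since otherwise $R_T\le2T$ suffices. First fix a budget $V\ge1/T$ with $\beta\le1$, and run Many Track with

$$\gamma=\min\{\beta^{1/3},\ \beta^{1/2}k^{1/4}\}\in[1/T,1].$$

An element of $\mathcal B$ is described by its first $k$ vectors and at most $6kdV/\gamma$ changes of size $\delta$. Each change has a time, a coordinate and a sign. Thus

$$|\mathcal B|\le(6/\delta+1)^{kd}(2dT+1)^{6kdV/\gamma},\qquad\ln|\mathcal B|\le Ckd(1+V/\gamma)\ln T.$$

For comparators within the budget, (4) and Lemma 1 give

$$R_T(\boldsymbol\theta)\le C\sqrt{\ln T}\Big(\sqrt{kdT}+T\sqrt{\beta/\gamma}+T\gamma+T\gamma^{1/2}k^{-1/4}\Big)\le C\sqrt{\ln T}\,F(V).$$

To remove the budget, run a copy for each $V=2^j/T$ with $j\ge0$ and $kdV\le T$, and combine the copies by exponential weights. This adds at most $C\sqrt{T\ln T}$. Since $F(1/T)\le3F(0)$ and $F(2V)\le2F(V)$, the claim follows whenever $2kd\,V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le T$. For all other comparators, $R_T\le2T$ suffices. ∎

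## 5 Adversarial Examples

Both examples use the constant $\alpha=1/100$ and the following code. For every $q\ge1$ there is a map $w:\{\pm1\}^q\to\mathbb R^q$ with

$$\|w(\sigma)\|\le1,\qquad\sum_\sigma w(\sigma)=0,\qquad\|w(\sigma)-w(\sigma')\|\ge\tfrac14\quad(\sigma\ne\sigma').\tag{6}$$

Indeed, a maximal $\frac12$-separated subset of the unit ball has at least $2^q$ points, by comparing volumes. Take $2^q$ of them, subtract their mean, and divide by two.

In the first example, a periodic pattern of deviations stores on the order of $kd$ bits, as a Hadamard transform of codewords. The drift model repeatedly recovers a codeword and displays one of its bits. Variability is incurred only when all the bits have been used and the pattern is replaced.

**Theorem 2** *For all $T\ge2$, $d\ge1$, $k\ge2$ and $V\ge0$, there is a nonexpansive drift model $\Phi$ with the following property. For every algorithm, possibly randomized, there are linear losses and a comparator with $V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le V$ such that*

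$$\mathbb E R_T(\boldsymbol\theta)\ge c\min\{T,F(V)\}.$$

*Proof.* Let $m$ be the least power of two, $m\ge1$, that is at least

$$m^*=\min\{T/(kd),\ \beta^{-2/3},\ k^{1/4}\beta^{-1/2}\}.$$

The last two entries are infinite if $V=0$. Since $T/\sqrt{m^*}\ge F(V)/3$, it suffices to obtain expected gain $cT/\sqrt m$. If $m>T/24$, Proposition 1 provides this with the identity model. So assume $m\le T/24$. We define the construction for all times and then truncate it at round $T$.

*Schedule.* Let $n$ be the largest power of two with $n\le\min\{m,k/2\}$, and put $L=m/n$. Let $G$ be the largest odd integer with $2nG\le k$. Then $k/G<6n$, and at least one of $L,G$ equals $1$. We group the steps as follows.

- A *pair* consists of two consecutive steps, and a *slot* of $n$ consecutive pairs.
- Each period of $k$ steps begins with $G$ slots, of *types* $0,\dots,G-1$. Its remaining steps are idle, with the identity map and zero deviation.
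- A *cycle* consists of $2L$ consecutive slots. The first $L$ are *reading* slots and the last $L$ are *display* slots, so each half has $m$ pairs.
- An *epoch* consists of $Gnd$ cycles, which fill $2md$ periods.

The reading slots of a cycle all have the same type, which we call the type of the cycle. Since $G$ is odd, each type belongs to exactly $nd$ cycles of an epoch. Label these cycles by $(i,l)\in[n]\times[d]$.

*Losses.* Take $v_t=e_1$ in the round reached at the end of each display pair, and $v_t=0$ otherwise. For each cycle, let $S$ be the sum of its $m$ signs $s_t$, and let $\sigma$ be the sign of $S$, with ties broken by a fair coin. The bits $\sigma$ are independent, uniform, and independent of the values $|S|$.

*Deviations.* Fix an epoch and a type. Let $\sigma_{i,l}$ be the bit of the cycle labelled $(i,l)$, and put $w_i=w(\sigma_{i,1},\dots,\sigma_{i,d})$, using (6) with $q=d$. With $H$ an $n\times n$ Hadamard matrix, define

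$$a_j=\frac\alpha{2m}\sum_{i=1}^nH_{ij}w_i,\qquad j\in[n].$$

In every slot of this type and epoch, the two deviations of pair $j$ are $-a_j$ and then $a_j$. The triangle inequality, orthogonality of $H$ and Cauchy–Schwarz give

$$\|a_j\|\le\frac\alpha2,\qquad\sum_{j=1}^n\|a_j\|\le\frac{\alpha n^{3/2}}{2m}.\tag{7}$$

*Maps.* Consider a cycle labelled $(i,l)$. Let $h_1,\dots,h_m$ be row $i$ of $H$ repeated $L$ times, and put $h_0=0$. Let $\Pi'$ be the projection onto the ball of radius $\frac12$. The two maps of reading pair $u$ are

$$x\mapsto-h_uh_{u-1}\Pi'(x)\qquad\text{and then}\qquad x\mapsto-x.$$

The first display step uses $x\mapsto\phi_l(h_mx)e_1$, where

$$\phi_l(x)=\max\Big\{-\frac\alpha8,\ \frac\alpha8-\operatorname{dist}\big(x,\{\alpha w(\sigma):\sigma_l=1\}\big)\Big\}.$$

The other display steps use the identity. By (6), $\phi_l(\alpha w(\sigma))=\alpha\sigma_l/8$, and always $|\phi_l|\le\alpha/8$. All these maps are nonexpansive self-maps of $\Theta$, and none depends on the random signs.

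Set $\theta_1=0$ and $\theta_{t+1}=\Phi_t(\theta_t)+\xi_t$. During reading, the state has norm at most $\frac12+\alpha$. During display, the two deviations of each pair cancel, so its norm is at most $\alpha$. Hence $\boldsymbol\theta\in\Theta^T$.

*Variability.* The partial sum $P_t=\sum_{i<t}\xi_i$ vanishes except in the middle of a pair, where it equals the corresponding $-a_j$. The window sum is $P_t-P_{t-k}$, so it can be nonzero only in the first period after a change of epoch. By (7), each change contributes at most

$$\frac{2G}k\cdot\frac{\alpha n^{3/2}}{2m}\le\frac{\sqrt n}m.$$

An epoch lasts $2mdk$ steps. If $m\ge T/(kd)$, no change occurs and the variability is zero. Otherwise $m\ge\beta^{-2/3}$ or $m\ge k^{1/4}\beta^{-1/2}$. Since $n\le\min\{m,k\}$, either inequality implies $\sqrt n/m^2\le\beta$. Therefore

$$V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le\frac{T\sqrt n}{kdm^2}\le V.$$

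*Decoding.* In a cycle labelled $(i,l)$, let $z_u$ be $h_u$ times the state after reading pair $u$. Extending $a_j$ with period $n$, the maps above give

$$z_0=0,\qquad z_u=\Pi'(z_{u-1})+2h_ua_u.$$

If the projection is never active, then $z_m=2L\sum_jH_{ij}a_j=\alpha w_i$. We show that this has probability at least $3/4$. For an interval $J\subseteq[n]$, write

$$Q_J=\frac1n\sum_{j\in J}\sum_{i'=1}^nH_{ij}H_{i'j}w_{i'}=\sum_{i'}p_{i'}w_{i'}.$$

Orthogonality gives $\sum_{i'}p_{i'}^2=|J|/n$. The vectors $w_{i'}$ are independent, centered, and of norm at most one. In the expansion of $\mathbb E\|Q_J\|^4$, only terms with paired indices survive, so $\mathbb E\|Q_J\|^4\le3(|J|/n)^2$.

There are $2^s$ dyadic intervals of length $n2^{-s}$, so the expected maximum of $\|Q_J\|$ over them is at most $(3\cdot2^{-s})^{1/4}$. Every initial interval is a disjoint union of dyadic intervals of distinct lengths. Thus

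$$\mathbb E\max_{j\le n}\|Q_{[1,j]}\|\le\sum_{s\ge0}(3\cdot2^{-s})^{1/4}<9,$$

and the maximum is at most $36$ with probability at least $3/4$. The partial sums of $2h_ua_u$ have the form $\frac\alpha L(rw_i+Q_{[1,j]})$ with $0\le r<L$. On this event their norms are at most $37\alpha<\frac12$, so the projection is never active.

*Gain.* After each display pair the state is $ye_1$, where $y=\phi_l(z_m)$. The gain of the cycle is therefore $y\sigma|S|$. The factor $y\sigma$ depends only on the bits. It equals $\alpha/8$ with probability at least $3/4$ and is never below $-\alpha/8$. So the expected gain of a cycle is at least $\frac\alpha{16}\sqrt{m/2}$.

The $j$-th slot overall ends by step $jk/G<6nj$, so the $j$-th cycle ends by step $12mj$. At least $T/(48m)$ cycles fit within the horizon. Setting the losses of any unfinished cycle to zero, we obtain expected gain $cT/\sqrt m$. ∎

Theorems 1 and 2, together with $R_T\le2T$, determine the minimax regret up to $O(\sqrt{\log T})$ for every $k\ge2$. Each term of $F$ is needed. The first is the whole rate at $V=0$. For $V\ge1$, the second dominates when $kdV\le T\le k^{5/2}dV$, and the third dominates for larger $T$.

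The model in Theorem 2 varies with time. Our second example shows that, for a fixed window, this is not the source of the difficulty.

**Theorem 3** *For all $T\ge2$, $d\ge6$, $k\ge2$ and $V\ge0$, there is a single nonexpansive map $\Phi:\Theta\to\Theta$, used at every step, with the following property. For every algorithm, possibly randomized, there are linear losses and a comparator with $V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le V$ such that*

$$\mathbb E R_T(\boldsymbol\theta)\ge c\min\big\{T,\ \sqrt{dT}+(dV)^{1/4}T^{3/4}\big\}.$$

*Proof.* Number the rounds from $0$. Put

$$q=\lfloor(d-2)/4\rfloor\ge d/9,\qquad m=\Big\lceil\min\big\{T/q,\ \sqrt{60T/(qV)}\big\}\Big\rceil\le T,$$

where the second entry is infinite if $V=0$. It again suffices to obtain expected gain $cT/\sqrt m$. We work in $\mathbb C^{q+1}\times\mathbb C^q$, viewed as a subspace of $\mathbb R^d$.

*The map.* Let $\widetilde w(\sigma)=\frac12(w(\sigma),1)$. For $\sigma\ne\sigma'$ and a complex number $\mu$ with $|\mu|=1$, (6) gives

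$$\|\mu\widetilde w(\sigma)-\widetilde w(\sigma')\|\ge\tfrac12\max\big\{|\mu-1|,\ \tfrac14-|\mu-1|\big\}\ge\tfrac1{16}.$$

Let $U$ be a unitary $m$-th root of the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb C^q$, with indices modulo $q$, chosen so that $\|U-I\|\le\pi/m$. Put $D_\sigma=\operatorname{diag}(\sigma)$ and $U_\sigma=D_\sigma UD_\sigma$. Define

$$\Psi(r,z)=\big((1-\tfrac1m)r,\ U_\sigma z\big)\qquad\text{for } r=\mu\widetilde w(\sigma),\ |\mu|=1,\ \|z\|\le\alpha,$$

and $\Psi(r,0)=((1-\frac1m)r,0)$ for all $\|r\|\le1$.

This map commutes with unit scalars and is nonexpansive on its domain. Indeed, if two points share $\sigma$, or one of them has $z=0$, the distance between their second components is unchanged. Otherwise its square grows by at most $2\alpha^2\|U_\sigma-U_{\sigma'}\|\le4\pi\alpha^2/m$. The squared distance between the first components then falls by at least $1/(256m)$, which is larger.

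Let $\zeta=\exp(2\pi\mathrm i\lfloor k/2\rfloor/k)$. By Kirszbraun's theorem [Kir34], a nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to all of $\mathbb R^d$. Let $\Phi$ be such an extension of $\zeta\Psi$, followed by $\Pi$.

*The comparator.* Cut time into segments of $m$ steps. An epoch now consists of $q$ *active* segments followed by three transition segments, and it has its own $\sigma\in\{\pm1\}^q$. Set

$$\theta_t=\zeta^tx_t,\qquad x_t=\big(r_t,\ \alpha\rho_tD_\sigma U^te_0\big).$$

In active segments, $r_t=\widetilde w(\sigma)$ and $\rho_t=1$. The first transition segment lowers $\rho_t$ linearly to $0$. The second moves $r_t$ linearly to the codeword of the next epoch. The third raises $\rho_t$ linearly to $1$, using the new $\sigma$. Every $x_t$ lies in $\Theta$ and in the domain of $\Psi$.

*Variability.* We have $\xi_t=\zeta^{t+1}\chi_t$, where

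$$\chi_t=x_{t+1}-\Psi(x_t)=\big(r_{t+1}-r_t+r_t/m,\ \alpha(\rho_{t+1}-\rho_t)D_\sigma U^{t+1}e_0\big).$$

Any $k$ consecutive powers of $\zeta$ sum to zero. Any run of consecutive powers has a sum of modulus less than $2$, since $|1-\zeta|\ge\sqrt3$. Summation by parts in each window gives

$$V_\Phi^{\langle k\rangle}(\boldsymbol\theta)\le2\sum_t\|\chi_{t+1}-\chi_t\|.$$

The vector $\chi_t$ has norm at most $3/m$ and is constant over the active part of an epoch. Within a transition segment it changes by at most $2/m^2$ per step. Three transition segments and their four junctions therefore contribute at most $30/m$ to the sum.

If $qm\ge T$, no transition occurs and the variability is zero. Otherwise at most $T/(qm)$ transitions begin, and the variability is at most $60T/(qm^2)\le V$.

*Gain.* Consider an active segment starting at round $jm$ and contained in the horizon. In its first $\lceil m/8\rceil$ rounds take $v_t=\zeta^t(0,e_j)$. In all remaining rounds take $v_t=0$. Since $U^{jm}e_0=e_j$, in the chosen rounds

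$$\operatorname{Re}\langle U^te_0,e_j\rangle\ge1-\pi/8>\tfrac12.$$

The gain of the segment is $\alpha\sigma_j\sum_ts_t\operatorname{Re}\langle U^te_0,e_j\rangle$. The active segments of an epoch use distinct coordinates of $\sigma$, so each $\sigma_j$ can be chosen to make its gain nonnegative. By Khintchine's inequality, the expected gain is then at least $\alpha\sqrt m/8$. At least a quarter of the first $\lfloor T/m\rfloor$ segments are active, which gives $cT/\sqrt m$ in total. ∎

For fixed $k$, this matches Theorem 1 up to $O(\sqrt{\log T})$, because $(dV)^{1/3}T^{2/3}\le(dV)^{1/4}T^{3/4}$ whenever $dV\le T$. In particular, when $d\ge\max\{T,6\}$, a known time-invariant model can force linear regret against comparators with $V_\Phi^{\langle2\rangle}(\boldsymbol\theta)=0$.

The proof of Theorem 1 uses the window only through (2). Hence, for $k\ge2$, Theorems 1 and 2 also give the rate for a model with a slowly changing seasonal bias, $\sum_t\|\xi_t-\xi_{t-k}\|\le W$, upon setting $V=W/(2k)$. It remains open whether the factor $\sqrt{\log T}$ is necessary, how the rate depends on $k$ for time-invariant models, and which models admit an efficient algorithm attaining it.
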